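# Near-Tight Regret for Online Linear Regression with Costly Features and Labels under Worst-Case Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

In online probing, a learner pays for every feature and label it observes, and competes with predictors that pay for their own features. We study linear predictors under the quadratic loss, with $d$ features of total price at most $C\le1$, a label price $\lambda\le1$, and $T\ge d\ge2$ rounds. In the worst case over the price vector and over the norm that bounds the data, we show that the minimax regret is, up to logarithmic factors,

$$
d+\sqrt{\lambda dT}+(\lambda CdT^2)^{1/3}+\min\Big\{(C^2dT^2)^{1/3},\ d^{3/2}\sqrt T+(\lambda d^2T^2)^{1/3}\Big\}.
$$

With free labels and $C>0$, the long-horizon rate is therefore $d^{3/2}\sqrt T$, a factor of $d$ above the rate stated by Zolghadr et al. (2013). Long-run growth of order $T^{2/3}$ occurs only when features and labels are both costly. The lower bounds use i.i.d. data and allow the learner nonlinear predictions. The matching algorithms take exponential time.

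## 1 Introduction

This paper determines how the regret in the *online probing* problem of Zolghadr, Bartók, Greiner, György and Szepesvári (2013), cited below as [Z], depends on the prices and the dimension. We consider their model of linear prediction with quadratic losses.

An instance consists of a norm on $\mathbb R^d$, feature prices $c\in[0,\infty)^d$, and a label price $\lambda$. Let $\mathcal X$ and $\mathcal W$ be the unit balls of the norm and of its dual. A sequence $(x_t,y_t)\in\mathcal X\times[-1,1]$ is fixed in advance. In round $t$, the learner buys a set $S_t\subseteq[d]$ in one batch, sees those coordinates of $x_t$, and predicts $\hat y_t$. It then chooses whether to buy $y_t$ (written $B_t=1$), and this choice may depend on the features just seen. With $c(S)=\sum_{i\in S}c_i$, the regret is

$$
R_T=\sum_{t=1}^T\big[(\hat y_t-y_t)^2+c(S_t)+\lambda B_t\big]-\inf_{w\in\mathcal W}\sum_{t=1}^Tg_t(w),
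\qquad g_t(w)=(\langle w,x_t\rangle-y_t)^2+c(\operatorname{supp}w).
$$

The upper bounds of [Z] are stated for every norm and depend on $c$ through $\|c\|_1$. The best possible bound of this kind is

$$
R^*=R^*(d,T,C,\lambda)=\sup_{\text{norm},\ \|c\|_1\le C}\ \inf_{\text{learner}}\ \sup_{\text{sequence}}\ \mathbb E[R_T].
$$

**Throughout, $2\le d\le T$ and $C,\lambda\in[0,1]$.** The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Our main result (Theorem 3.3) is that $\Phi/\ln d\lesssim R^*\lesssim\Phi\ln T$, where

$$
\Phi=d+\sqrt{\lambda dT}+(\lambda CdT^2)^{1/3}+\min\Big\{(C^2dT^2)^{1/3},\ d^{3/2}\sqrt T+(\lambda d^2T^2)^{1/3}\Big\}.\tag{1}
$$

Section 2 treats free labels. For $C>0$, the regret is $\tilde\Theta(d^{3/2}\sqrt T)$ once $T\ge d^7/C^4$, with a coefficient that does not shrink with $C$. The lower bound of [Z] is $\Omega(\sqrt{dT})$. The matching upper bound stated there cannot hold for all norms (Remark 3.1).

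Section 3 treats costly labels. For fixed positive prices and large $T$, the regret is

$$
\tilde\Theta\Big(\big(d\min\{C(C+\lambda),\,d\lambda\}\big)^{1/3}\,T^{2/3}\Big).
$$

The coefficients stated in [Z] are $(d\lambda)^{1/3}$ from below and $(d(C+\lambda))^{1/3}$ from above. Its authors suggest that one could do better by choosing features carefully in labeled rounds. Formula (1) shows when this is possible: if $\lambda\ge C^2/d$, buying all features with every label is optimal up to logarithms. If $\lambda$ is much smaller, a bandit algorithm achieves a better bound at long horizons.

All proofs are in the appendix.

### 1.1 Related Work

Foster, Kale and Karloff (2016) replace prices by a budget of $b$ features per round, and prove $\sqrt T$ regret bounds and computational hardness. For that model with $b_0$ additional observations, Cao et al. (2026) give a lower bound of order $\sqrt{dT/(b(b+b_0))}$. Merlis, Jang and Cesa-Bianchi (2025) and Kim, Jang and Yun (2026) study stochastic features whose noise can be reduced by a payment. Seldin et al. (2014) study bandits with paid observations. We know of no published lower bound above $\sqrt{dT}$ for free-label linear probing with quadratic loss, and of no bounds that match in both prices.

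Our first algorithm cancels a variance term by predicting with the midpoint of two sampled experts. This device is due to Saad and Blanchard (2022); see also van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2022). Here the second expert costs money, so we use it only occasionally. Our second algorithm adapts exponential weights for linear bandits (Dani, Hayes and Kakade, 2007; Bubeck, Cesa-Bianchi and Kakade, 2012).

Our lower bounds hide information by a real-valued form of linear secret sharing (Karchmer and Wigderson, 1993). One of them embeds a hypercube bandit of the kind used by Dani et al. (2007) and Cohen, Hazan and Koren (2017). It also exploits the observation of Gerchinovitz and Lattimore (2016) that nearly identical arms need not make a bandit problem easy.

The $d^{3/2}\sqrt T$ bound uses the moment-matching priors of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). They make the optimal value of a linear bandit hard to estimate, a task studied in its own right in arXiv:2612.11476. Blanchard, Ostrovskii and Saha (2026) obtain the same rate for full-rank adversarial bandit PCA through covariance estimation. Bandit lower bounds do not apply directly to probing, because our learner can always buy more feedback and use it to improve its current prediction.

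## 2 Free-Label Probing

We give two algorithms and then show that the better of them is nearly optimal when $\lambda=0$. We keep $\lambda$ in the statements for use in Section 3.

### 2.1 Two Discretization-Based Algorithms

As in [Z], we discretize $\mathcal W$. For each $S\subseteq[d]$, take a $1/T$-net in the dual norm of $\{w\in\mathcal W:\operatorname{supp}w\subseteq S\}$, of size at most $(1+2T)^d$. Let $\mathcal W'$ be the union of these nets. Restricting the comparator to $\mathcal W'$ changes the regret by at most $4$, and

$$
\ln|\mathcal W'|\le H:=d\ln(2+4T).
$$

Both algorithms maintain $p_t(w)\propto\exp(-\eta\sum_{s<t}h_s(w))$ on $\mathcal W'$. We write $p_t(f)$ for the mean of $f$ under $p_t$.

---

**Algorithm 1** Revealing actions with occasional averaging

**Parameters:** $\rho,\gamma\in(0,1]$ and $\eta=\rho/64$. In round $t$:

1. Draw $W,W'\sim p_t$ and $B_t\sim\mathrm{Bernoulli}(\gamma)$ independently.
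2. With probability $\rho$ set $W_t=(W+W')/2$. Otherwise set $W_t=W$.
3. Buy all features if $B_t=1$, and $\operatorname{supp}W_t$ otherwise. Predict $\langle W_t,x_t\rangle$.
4. Buy the label if $B_t=1$. Set $h_t=B_t\,(g_t-p_t(g_t))$.

---

**Theorem 2.1.** *For every norm and every $c$ with $\|c\|_1\le C$, Algorithm 1 with suitable parameters satisfies*

$$
\mathbb E[R_T]\lesssim H+\sqrt{\lambda HT}+\big(C(C+\lambda)HT^2\big)^{1/3}.
$$

The second algorithm buys only the features it predicts with. It uses the fact that the quadratic part of the loss can be estimated without labels.

Let $\phi_1(w)=w$ and $\phi_2(w)=w\otimes w$. For a distribution $q$ on $\mathcal W'$, define

$$
K_k^q(w,w')=\phi_k(w)^\top\big(\mathbb E_{v\sim q}\,\phi_k(v)\phi_k(v)^\top\big)^{-1}\phi_k(w'),
$$

with the inverse taken on the span of $\phi_k(\mathcal W')$. By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\omega_k$ for which this inverse exists and $K_k^{\omega_k}(w,w)\le d^k$ on $\mathcal W'$.

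---

**Algorithm 2** Bandit estimates with occasional labels

**Parameters:** $\alpha,\gamma\in(0,1]$ and $\eta>0$. In round $t$:

1. Let $q_t=(1-\alpha)p_t+\alpha(\omega_1+\omega_2)/2$. Draw $W_t\sim q_t$ and $B_t\sim\mathrm{Bernoulli}(\gamma)$ independently.
2. Buy $\operatorname{supp}W_t$ and predict $\hat y_t=\langle W_t,x_t\rangle$. Buy the label if $B_t=1$.
3. Set $h_t(w)=K_2^{q_t}(w,W_t)\,\hat y_t^2-\frac{2B_t}{\gamma}K_1^{q_t}(w,W_t)\,\hat y_ty_t+c(\operatorname{supp}w)$.

---

**Theorem 2.2.** *For every norm and every $c$ with $\|c\|_1\le1$, either Algorithm 2 with suitable parameters, or the learner that buys nothing and predicts $0$, satisfies*

$$
\mathbb E[R_T]\lesssim d\sqrt{HT}+(\lambda dHT^2)^{1/3}.
$$

### 2.2 A Matching Lower Bound

Algorithm 2 discards the individual feature values and keeps only their weighted sum. In the worst case, and at long horizons, this loses almost nothing.

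**Theorem 2.3.** *There is a universal $d_0$ such that, if $d\ge d_0$ and $CT\ge64d$, then for every label price, including $\lambda=0$,*

$$
R^*\gtrsim\frac1{\ln d}\min\big\{(C^2dT^2)^{1/3},\ d^{3/2}\sqrt T\big\}.
$$

The proof adds to the features a large noise that cancels only in prescribed linear combinations. A useful purchase then consists of one of $m\asymp d$ *selectors* together with $m$ binary choices. Each selector defines its own $m$-dimensional bandit problem, and one of these problems has a slightly better optimum than the rest.

Moment matching makes recognizing the better selector almost as hard as solving its bandit problem. With about $T/m$ rounds per selector, a gap of about $m/\sqrt{T/m}$ goes undetected. The selectors have overlapping supports, arranged so that reading a second selector costs $\Omega(C)$ although all of them together cost at most $C$.

## 3 Non-Free-Label Probing

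A label price creates two further obstacles. The first is that labels are needed to decide whether a feature is worth its price.

**Theorem 3.1.** $R^*\gtrsim d+\sqrt{\lambda dT}+(\lambda CdT^2)^{1/3}$.

The second is that a label may carry little information unless redundant features are bought with it.

**Theorem 3.2.** *If $CT\ge64d$, then*

$$
R^*\gtrsim\min\big\{(C^2dT^2)^{1/3},\ d\sqrt T+(\lambda d^2T^2)^{1/3}\big\}.
$$

Together with Section 2, these bounds give the main result.

**Theorem 3.3.** *For all $2\le d\le T$ and $C,\lambda\in[0,1]$, with $\Phi$ as in (1),*

$$
\Phi/\ln d\ \lesssim\ R^*(d,T,C,\lambda)\ \lesssim\ \Phi\ln T.
$$

Two statements of [Z] need additional hypotheses in light of these results.

**Remark 3.1.** In our normalization, [Z, Theorem 2.4] asserts free-label regret $O(\sqrt{dT\ln(E_{\mathcal G}T)})$ for every norm. Here $E_{\mathcal G}$ is the largest operator norm of a coordinate projection in the dual norm. For $C=1$, $\lambda=0$ and $T=d^4$, the instance in Theorem 3.2 has regret $\Omega(d\sqrt T)$ and $E_{\mathcal G}\le\mathrm{poly}(d)$ (see A.4.2). This contradicts the assertion for large $d$. The calculation in the appendix of [Z] ends with a bound involving $\sup_{\mathcal W}\|w\|_\infty\sup_{\mathcal X}\|x\|_1$, and we do not dispute that version.

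**Remark 3.2.** The lower bound $\Omega((\lambda d)^{1/3}T^{2/3})$ of [Z, Theorem 3.2] is stated for all nearly equal feature prices. For equal prices with $C\le T^{-1/2}$ and fixed $d$, our Theorem 2.1 gives regret $\tilde O(\sqrt T)$. That lower bound therefore also requires that the features not be too cheap.

## 4 Conclusions

We determined, up to logarithmic factors, the best regret bound for linear probing with quadratic loss that holds for all norms and all price vectors of a given total, when $C,\lambda\le1$. The better of two algorithms always attains it.

The norms used in Theorems 2.3 and 3.2 depend on $T$ and are ill-conditioned in general. Particular norms, such as the Euclidean one, may admit smaller regret. We have not addressed total prices above one, sequential purchases within a round, or computational efficiency.

# Appendix

## A.1 Upper Bounds

We use the standard inequality for exponential weights. If $\eta|h_t|\le1$ for all $t$, then for every $w\in\mathcal W'$,

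$$
\sum_t\big(p_t(h_t)-h_t(w)\big)\le \frac H\eta+\eta\sum_tp_t(h_t^2).\tag{2}
$$

Note that $0\le g_t\le5$. The *payment* in a round means the squared error plus all prices paid.

### A.1.1 Proof of Theorem 2.1

Let $\mathrm{Var}_t$ be the variance of $\langle w,x_t\rangle$ under $p_t$. Averaging two independent draws lowers the expected squared error by $\mathrm{Var}_t/2$ and raises the price by at most $C$. The conditional expected payment in round $t$ is therefore at most

$$
p_t(g_t)-\tfrac\rho2\mathrm{Var}_t+\rho C+\gamma(C+\lambda).\tag{3}
$$

The squared error is $4$-Lipschitz in the prediction, and prices lie in $[0,C]$. So the variance of $g_t$ under $p_t$ is at most $32\,\mathrm{Var}_t+C$. Take expectations in (2) and divide by $\gamma$:

$$
\mathbb E\sum_t\big(p_t(g_t)-g_t(w)\big)\le\frac{64H}{\rho\gamma}+\frac\rho{64}\,\mathbb E\sum_t(32\,\mathrm{Var}_t+C).
$$

The variance terms cancel against those in (3). With $a=CT$ and $b=(C+\lambda)T$, we get

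$$
\mathbb E[R_T]\le\frac{64H}{\rho\gamma}+2\rho a+\gamma b+4.
$$

Let $r=\max\{H,\sqrt{bH},(abH)^{1/3}\}$. Choose $\rho=\min\{1,r/a\}$ and $\gamma=\min\{1,r/b\}$, reading $r/0$ as $\infty$. Since $a\le b$,

$$
\frac H{\rho\gamma}\le\max\Big\{H,\frac{Hb}r,\frac{Hab}{r^2}\Big\}\le r.
$$

Thus $\mathbb E[R_T]\le67r+4$. The stated bound follows because $\sqrt{aH}=H^{1/4}\big((a^2H)^{1/3}\big)^{3/4}\le H+(a^2H)^{1/3}$. ∎

### A.1.2 Proof of Theorem 2.2

Set

$$
\gamma=\min\Big\{1,\Big(\frac{dH}{\lambda^2T}\Big)^{1/3}\Big\},\qquad D=d^2+\frac d\gamma,\qquad \alpha=\sqrt{\frac{HD}T},\qquad\eta=\frac\alpha{4D}.
$$

If $\alpha>1/2$, predicting $0$ has regret at most $T\le2\sqrt{HDT}$. Suppose now that $\alpha\le1/2$, so that $p_t\le2q_t$.

Write $K_k=K_k^{q_t}$. The function $\langle w,x_t\rangle^k$ is linear in $\phi_k(w)$, and $q_t\ge\alpha\omega_k/2$. Hence

$$
\mathbb E_{W\sim q_t}\big[K_k(w,W)\langle W,x_t\rangle^k\big]=\langle w,x_t\rangle^k,\qquad |K_k|\le\frac{2d^k}\alpha,\qquad \mathbb E_{W,W'\sim q_t}K_k(W,W')^2\le d^k.
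$$

The last expectation equals the dimension of the span of $\phi_k(\mathcal W')$.

It follows that $h_t(w)$ has conditional mean $g_t(w)-y_t^2$ and that $|h_t|\le4D/\alpha=1/\eta$. Moreover, $\mathbb E\,p_t(h_t^2)\le6(d^2+4d/\gamma+1)\le24D$. Sampling from $q_t$ in place of $p_t$ costs at most $5\alpha$ per round. By (2),

$$
\mathbb E[R_T]\le\frac H\eta+24\eta DT+5\alpha T+\gamma\lambda T+4=15\sqrt{HDT}+\gamma\lambda T+4.
$$

Substituting $\gamma$ proves the theorem in both cases. ∎

## A.2 Tools for the Lower Bounds

All hard sequences are i.i.d., with labels in $\{\pm1\}$. We may assume that predictions lie in $[-1,1]$, since clipping only helps. The *transcript* consists of the learner's random seed and its observations. Features not used by a construction get price zero.

The *excess* of a round is the learner's expected payment, given the data distribution and the past transcript, minus the expected payment of a comparator chosen for that distribution. The total expected excess is at most the learner's worst-case regret. In each proof, $R$ denotes the supremum of the total expected excess over the family of distributions being considered.

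### A.2.1 Masking

Let $\mathcal A,\mathcal U\subset\mathbb R^d$ be finite sets with $|\langle a,u\rangle|\le1$ for all $a\in\mathcal A$ and $u\in\mathcal U$. Put

$$
V=\operatorname{span}\mathcal A,\qquad V_S=\{w\in V:\operatorname{supp}w\subseteq S\}.
$$

In the *masked game*, the data are pairs $(u_t,y_t)\in\mathcal U\times\{\pm1\}$, and buying $S$ reveals only the values $\langle w,u_t\rangle$ for $w\in V_S$. The comparators are the vectors $\beta a$ with $a\in\mathcal A$ and $|\beta|\le1$. Prices, with $\|c\|_1\le C$, and label purchases are as before.

**Lemma A.1.** *If every learner in a masked game has $R\ge R_0$, then $R^*\ge R_0$.*

*Proof.* Fix an orthonormal basis of $V^\perp$. Let $z_t\in V^\perp$ have independent coordinates uniform on $[-M,M]$ in this basis, and set $x_t=u_t+z_t$. Define

$$
\|x\|=\max\Big\{\max_{a\in\mathcal A}|\langle a,x\rangle|,\ \frac{\|x\|_2}{M\sqrt d+\max_{u\in\mathcal U}\|u\|_2}\Big\}.\tag{4}
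$$

Then $x_t\in\mathcal X$ and $\mathcal A\subseteq\mathcal W$. Also $\langle a,x_t\rangle=\langle a,u_t\rangle$ for $a\in\mathcal A$, so comparators pay the same in both games.

Suppose $u,u'\in\mathcal U$ give the same masked observation on $S$. Then $u-u'\in V_S^\perp=V^\perp+\mathbb R^{[d]\setminus S}$, so $(u-u')_S=h_S$ for some $h\in V^\perp$. There are finitely many triples $(u,u',S)$, so these vectors can be chosen with $\|h\|_2\le\Gamma$ for some $\Gamma$ independent of $M$. Shifting $z_t$ by $h$ changes its law by at most $\Gamma\sqrt d/M$ in total variation. The laws of $(u+z_t)_S$ and $(u'+z_t)_S$ are therefore within that distance.

Given a learner for the norm (4), simulate it in the masked game as follows. When it requests $S$, buy $S$, pick any $u'\in\mathcal U$ consistent with the observation, and give it $(u'+z')_S$ with a fresh mask $z'$. Pass on label requests unchanged.

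Conditionally on the data, the real and simulated runs can be coupled to agree except with probability $T\Gamma\sqrt d/M$. Payments lie in $[0,6]$, so the expected totals differ by at most $6T^2\Gamma\sqrt d/M$. Let $M\to\infty$. ∎

### A.2.2 Prediction and Testing

**Lemma A.2.** *Let $(P,y)\in\{0,\pm1\}\times\{\pm1\}$ have the same law as $(-P,-y)$. The smallest expected squared error of a function of $P$ is $1-(\mathbb E[yP])^2/\mathbb E[P^2]$, read as $1$ if $P\equiv0$. It is attained by $\beta P$ for some $|\beta|\le1$.*

*If an observation $O$ equals a function of $P$ outside an event of probability $\varepsilon$, then predictions based on $O$ improve on this error by at most $4\varepsilon$.*

*Proof.* By symmetry, $\mathbb E[y\mid P]$ is an odd function on $\{0,\pm1\}$, so it is linear. This gives the first part. For the second, replace $O$ by the function of $P$. Squared errors lie in $[0,4]$, so the expected error changes by at most $4\varepsilon$. ∎

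The next lemma is Assouad's argument.

**Lemma A.3.** *Let $\theta$ be uniform on $\{\pm1\}^m$, let $\mathbb P_\theta$ be the law of the transcript, and let $\theta^j$ be $\theta$ with coordinate $j$ flipped. Suppose*

$$
\bar K:=\frac1m\sum_j\mathbb E\,\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta^j})\le\frac12.
$$

*Then any guess of $\theta$ computed from the transcript is wrong in at least $m/4$ coordinates in expectation.*

*Proof.* Coordinate $j$ is wrong with probability at least $\frac12(1-\mathbb E\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j}))$. By the inequalities of Pinsker and Jensen, the average over $j$ is at least $\frac12(1-\sqrt{\bar K/2})\ge\frac14$. ∎

Finally, for two sign variables with means $\mu,\mu'\in[-\frac12,\frac12]$,

$$
\mathrm{KL}\le\chi^2\le\tfrac43(\mu-\mu')^2.\tag{5}
$$

## A.3 Free-Label Probing: Lower Bound

### A.3.1 Two Ingredients

**Lemma A.4.** *For every power of two $m$, there are $v_1,\dots,v_m\in\mathbb R^{8m}$ with the following properties. Each has exactly $4m$ nonzero entries. Every linear combination with at least two nonzero coefficients has at least $5m$ nonzero entries.*

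*Proof.* Identify the coordinates with a vector space over $\mathbb F_2$ of size $8m$. Let $A_1,\dots,A_m$ be the sets on which $m$ distinct nonzero linear functionals equal $1$. Then $|A_i|=4m$, and $|A_i\cup A_k|=6m$ for $i\ne k$. Give $v_i$ support $A_i$, choosing all $4m^2$ nonzero entries algebraically independent over $\mathbb Q$.

Let $\alpha\in\mathbb R^m$ have at least two nonzero entries. Suppose $\sum_i\alpha_iv_i$ vanishes on $n$ coordinates of $\bigcup_{i:\alpha_i\ne0}A_i$. Each such coordinate expresses one of the chosen entries rationally in terms of $\alpha$ and the other entries at that coordinate. All $4m^2$ entries therefore lie in a field generated by $4m^2-n+m$ elements. Comparing transcendence degrees gives $n\le m$. The support thus has size at least $6m-m$. ∎

In particular, the $v_i$ are linearly independent.

The following is Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem that the best uniform approximation of $|s|$ on $[-1,1]$ by polynomials of degree $L$ has error of order $1/L$.

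**Lemma A.5.** *For every even $L\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ such that*

$$
\Delta:=\int|s|\,d\nu_1-\int|s|\,d\nu_0\gtrsim1/L.
$$

### A.3.2 Proof of Theorem 2.3

We construct a masked game and give the learner every label for free. Let $m$ be the largest power of two with $10m\le d$, and set

$$
\pi=\frac C{400},\qquad\Psi=\min\big\{(\pi^2mT^2)^{1/3},\ m^{3/2}\sqrt T\big\},\qquad\delta=\frac\Psi{16\pi T}.
$$

Since $CT\ge64d$, we have $\pi T\ge m$. Hence $\Psi\le\pi T$ and $\delta\le1/16$. By Lemma A.1, it suffices to prove $R\gtrsim\Psi/\ln m$. We may assume $R\le\Psi$.

**Step 1: the features.** Use $8m$ selector coordinates and $m$ pairs of coordinates $(j,+),(j,-)$. Each has price $C/(40m)=10\pi/m$. Let $\mathcal A$ consist of the vectors

$$
a_{i,b}=\Big(v_i,\ \sum_je_{j,b_j}\Big),\qquad i\in[m],\ b\in\{\pm1\}^m.
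$$

Each has $5m$ nonzero entries and costs $C/8$. Every $w\in V$ has selector part $\sum_i\alpha_iv_i$ for some $\alpha$, and satisfies $w_{j,+}+w_{j,-}=\sum_i\alpha_i$ for all $j$.

Given $\xi,\zeta\in\mathbb R^m$, define a signal $u$ as follows. Its selector part is a fixed solution of the equations $\langle v_i,\cdot\rangle=\xi_i$, and $u_{j,\pm}=\pm\zeta_j$. Then

$$
P_{i,b}:=\langle a_{i,b},u\rangle=\xi_i+\langle b,\zeta\rangle.
$$

**Step 2: the distributions.** The parameter is $\theta\in[-1,1]^{m\times m}$, with rows $\theta_i$. The label $y$ is a uniform sign. Independently of $y$, the round is of one of two types.

- With probability $1-\pi$ it is *quiet*. Then $\zeta=0$, and all $\xi_i$ equal a common value $\xi_0$. This value is $y$, $0$ or $-y$ with probabilities $\frac58,\frac14,\frac18$.
- With probability $\pi$ it is *active*. Independently of $y$, draw a uniform $J\in[m]$ and a uniform sign $\sigma$. Given these, draw independent signs $\tau_i$ with means $\delta\theta_{iJ}$. Set $\zeta=\sigma e_J/2$ and $\xi_i=-\sigma\tau_i/2$.

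In active rounds, $P_{i,b}=\sigma(b_J-\tau_i)/2$. So $P_{i,b}\in\{0,\pm1\}$ always, and $(P_{i,b},y)$ is symmetric. We have

$$
\mathbb E[yP_{i,b}]=\kappa:=\frac{1-\pi}2,\qquad \mathbb E[P_{i,b}^2]=Q_{i,b}:=\frac34-\frac\pi4-\frac{\pi\delta}{2m}\langle b,\theta_i\rangle.
$$

By Lemma A.2, the best error from $P_{i,b}$ is $1-\kappa^2/Q_{i,b}$. As comparator, take the best multiple of an $a_{i,b}$ that minimizes $Q_{i,b}$, and call the minimum $Q^*$. Put $G_i=\|\theta_i\|_1/m$ and $G^*=\max_iG_i$. Since $\pi\le1/400$, we have $\kappa^2/Q^*\ge0.33$ and $\kappa^2/(Q^*Q_{i,b})\ge0.4$. Therefore

$$
\frac{\kappa^2}{Q^*}-\frac{\kappa^2}{Q_{i,b}}\ge\frac{\pi\delta}5(G^*-G_i).\tag{6}
$$

**Step 3: the excess of a purchase.** A pair is *doubled* if $S$ contains both of its coordinates. Let $r(S)$ count the doubled pairs. Call $S$ *regular* if it contains the support of some $a_{i,b}$ and has fewer than $5m$ selector coordinates.

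For regular $S$, Lemma A.4 shows that $i=i(S)$ is unique. It also shows that $V_S$ is spanned by $a_{i,b}$ and the vectors $e_{j,+}-e_{j,-}$ for doubled $j$. The learner thus sees only $P_{i,b}$ and the $\zeta_j$ of doubled pairs. Those $\zeta_j$ all vanish outside an event of probability $\pi r(S)/m$, and the extra price is at least $10\pi r(S)/m$. By Lemma A.2 and (6),

$$
\text{excess}\ge\frac{\pi\delta}5\big(G^*-G_{i(S)}\big)+\frac{6\pi\,r(S)}m\qquad(S\text{ regular}).\tag{7}
$$

For irregular $S$, there are two cases.

- Suppose $S$ meets every pair and has at least $5m$ selector coordinates. It costs at least $10\pi$ more than the comparator. In quiet rounds the whole signal is a function of the comparator's $P_{i,b}$, so the gain in prediction is at most $4\pi$.
- Otherwise, $S$ either misses a pair, or has fewer than $5m$ selector coordinates and contains no $\operatorname{supp}v_i$. In both situations, every $w\in V_S$ has $\sum_i\alpha_i=0$. The observation then vanishes in quiet rounds, so the error is at least $1-4\pi$. The comparator pays at most $1-0.33+\frac18$.

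In both cases,

$$
\text{excess}\ge6\pi\qquad(S\text{ irregular}).\tag{8}
$$

**Step 4: the information in a purchase.** Fix $(i,j)$ and all entries of $\theta$ except $s=\theta_{ij}$. Write $\mathbb E^\circ$ for expectation when $s=0$. Relative to $s=0$, the random variables of one round have likelihood ratio $1+sY$, where

$$
Y=\delta\tau_i\,\mathbf 1\{\text{active},\ J=j\}.
$$

The observation $O$ of that round, including the label, therefore has likelihood ratio $1+sZ$ with $Z=\mathbb E^\circ[Y\mid O]$. Clearly $\mathbb E^\circ Z=0$. We claim that $\mathbb E^\circ Z^2\le I_i(S)$, where

$$
I_i(S)=\begin{cases}0&S\text{ regular},\ i(S)\ne i,\\ 17\,\delta^2\pi^2/m^2&S\text{ regular},\ i(S)=i,\ r(S)=0,\\ \delta^2\pi/m&\text{otherwise.}\end{cases}
$$

In the first case, given that the round is active with $J=j$, the sign $\tau_i$ is uniform and independent of $O$. So $Z=0$. In the second case, $O=(P_{i,b},y)$ takes six values, each with probability at least $(1-\pi)/16\ge1/17$. Hence

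$$
\mathbb E^\circ Z^2\le17\sum_o\big(\mathbb E^\circ[Y\mathbf 1\{O=o\}]\big)^2\le17\,(\mathbb E^\circ|Y|)^2.
$$

The third case is Jensen's inequality.

The bound $I_i(S)$ depends on neither $j$ nor $\theta$. Define $N_i=\sum_tI_i(S_t)$.

**Step 5: indistinguishable priors.** Apply Lemma A.5 with $L=2\log_2m$. Under $\mathbb P_0$, draw all entries of $\theta$ independently from $\nu_0$. Under $\mathbb P_i$, draw the entries of row $i$ from $\nu_1$ instead. We claim that every event $E\subseteq\{N_i\le1\}$ determined by the transcript satisfies

$$
|\mathbb P_i(E)-\mathbb P_0(E)|\le15/m.\tag{9}
$$

Stop the game before the first round whose purchase would push the running sum of $I_i(S_t)$ above $1$. Since $S_t$ is determined by the past transcript, $E$ is an event of the stopped game with the same probability.

Fix $j$ and the other entries as in Step 4. The stopped transcript has likelihood ratio $\Lambda(s)=\prod_t(1+sZ_t)$. For complex $z$ with $|z|=2$,

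$$
\mathbb E^\circ\big[\,|1+zZ_t|^2\mid\text{past}\,\big]=1+4\,\mathbb E^\circ[Z_t^2\mid\text{past}]\le e^{4I_i(S_t)}.
$$

The partial products of $|1+zZ_t|^2e^{-4I_i(S_t)}$ thus form a supermartingale. The sum of $I_i(S_t)$ in the stopped game is at most $1$, so $\mathbb E^\circ|\Lambda(z)|^2\le e^4$.

The polynomial $f(z)=\mathbb E^\circ[\Lambda(z)\mathbf 1_E]$ is therefore bounded by $e^2$ on $|z|=2$. By Cauchy's estimate, its $k$th coefficient is at most $e^22^{-k}$ in modulus. For $s\in[-1,1]$, the value $f(s)$ is the probability of $E$ when $\theta_{ij}=s$. Since the first $L$ moments agree,

$$
\Big|\int f\,d\nu_1-\int f\,d\nu_0\Big|\le2e^2\sum_{k>L}2^{-k}\le\frac{15}{m^2}.
$$

This holds for all values of the other entries. Changing the priors of the $m$ entries of row $i$ one at a time proves (9).

**Step 6: conclusion.** Let $n_1$ count the irregular rounds and $n_2$ the regular rounds with a doubled pair. By (7) and (8), $6\pi\,\mathbb E_0[n_1+n_2/m]\le R\le\Psi$. Hence

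$$
\frac1m\sum_i\mathbb E_0N_i\le\frac{17\delta^2\pi^2T}{m^3}+\frac{\delta^2\pi}m\,\mathbb E_0\Big[n_1+\frac{n_2}m\Big]\le\frac{17\,\Psi^2}{256\,m^3T}+\frac{\Psi^3}{6\cdot256\,\pi^2mT^2}<\frac18.
$$

Let $T_i$ count the regular rounds with $i(S_t)=i$. At most one index has $T_i>T/2$. By Markov's inequality and averaging, there is an $i$ for which $E=\{N_i\le1,\ T_i\le T/2\}$ has $\mathbb P_0(E)\ge\frac78-\frac1m$. By (9), $\mathbb P_i(E)\ge\frac78-\frac{16}m$.

Let $F$ be the event that every $G_k$ is within $\Delta/4$ of its mean under $\mathbb P_i$. Hoeffding's inequality gives $\mathbb P_i(F^c)\le2m\,e^{-m\Delta^2/8}$. Since $\Delta\gtrsim1/\ln m$, we have $\mathbb P_i(E\cap F)\ge\frac12$ once $d\ge d_0$.

On $F$, we have $G^*-G_k\ge\Delta/2$ for all $k\ne i$. On $E\cap F$, inequalities (7) and (8) therefore show that at least $T/2$ rounds have excess at least $\pi\delta\Delta/10$. No round has negative excess, so

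$$
R\ge\frac{\pi\delta\Delta T}{40}=\frac{\Psi\Delta}{640}\gtrsim\frac\Psi{\ln m}.\qquad∎
$$

## A.4 Non-Free-Label Probing: Lower Bounds

In the next two proofs, $\theta$ is a uniform sign vector and $n$ is the expected number of labels bought.

### A.4.1 Proof of Theorem 3.1

Use the $\ell_1$ norm, so that $\mathcal W=[-1,1]^d$. Let $0\le\mu_0\le\sqrt C/4$ and $0<\delta\le1/4$, and give each feature price $\mu_0^2/d$. Draw $x=\sigma e_J$, with $\sigma$ a uniform sign and $J$ uniform on $[d]$. Draw $y\in\{\pm1\}$ with conditional mean $\sigma\mu_J$, where $\mu_j=\mu_0+\delta\theta_j$. The comparator is $w_j=\mu_j\mathbf 1\{\mu_j^2>\mu_0^2\}$.

If the learner sees only zeros, the label is conditionally uniform. For $j\in S$, let $f_j$ be half the difference between its predictions on $e_j$ and on $-e_j$. Apart from the label price, the excess is at least

$$
\frac1d\sum_j\Big[(\mu_j^2-\mu_0^2)_++\mathbf 1\{j\in S\}\big((f_j-\mu_j)^2-(\mu_j^2-\mu_0^2)\big)\Big].
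$$

Every summand is nonnegative. We use two regimes.

- If $\mu_0=0$, guess $\theta_j$ by the sign of $f_j$, arbitrarily if $j\notin S$ or $f_j=0$. A wrong guess makes summand $j$ at least $\varepsilon:=\delta^2$.
- If $\mu_0\ge\delta$, guess $\theta_j=1$ exactly when $j\in S$. Since $\theta_j(\mu_j^2-\mu_0^2)\ge\mu_0\delta$, a wrong guess makes summand $j$ at least $\varepsilon:=\mu_0\delta$.

The law of the features does not depend on $\theta$. The conditional law of a purchased label depends on $\theta_j$ only if $\pm e_j$ was observed. By (5) and the chain rule, $\bar K\le6\delta^2n/d$. Lemma A.3 gives $R\ge\varepsilon T/4$ unless $n>d/(12\delta^2)$. In that case $R\ge\lambda n\ge\lambda d/(12\delta^2)$.

We now choose the parameters in three ways. The last two are needed only when the corresponding term is positive.

1. Take $\mu_0=0$ and $\delta^2=d/(16T)$. Then $n\le T<d/(12\delta^2)$, so $R\ge d/64$.
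2. Take $\mu_0=0$ and $\delta^2=\frac1{16}\sqrt{\lambda d/T}$. Then $R\ge\sqrt{\lambda dT}/64$.
3. If $\lambda d\le C^2T$, take $\mu_0=\sqrt C/4$ and $\delta=\frac14\big(\lambda d/(\sqrt C\,T)\big)^{1/3}\le\mu_0$. Then $R\ge(\lambda CdT^2)^{1/3}/64$.

If $\lambda d>C^2T$, then $(\lambda CdT^2)^{1/3}\le\sqrt{\lambda dT}$, so the second choice covers the third term. ∎

### A.4.2 Proof of Theorem 3.2

We again construct a masked game. Let $m=\lfloor d/2\rfloor$ and $\pi=C/128$, and set

$$
\Psi=\min\Big\{(\pi^2mT^2)^{1/3},\ \max\big\{m\sqrt T,\ (\lambda m^2T^2)^{1/3}\big\}\Big\},\qquad\delta=\frac\Psi{16\pi T}.
$$

As before, $\pi T\ge m$ and $\delta\le1/16$. We assume $R\le\Psi$ and prove $R\ge\Psi/64$.

**The instance.** Use $m$ pairs of features, each feature with price $C/(16m)=8\pi/m$. Let $\mathcal A$ consist of the vectors $a_b=\sum_je_{j,b_j}$ for $b\in\{\pm1\}^m$. Their span consists of the vectors whose $m$ pair sums are equal. For $\xi\in\mathbb R$ and $\zeta\in\mathbb R^m$, put $u_{j,\pm}=\xi/m\pm\zeta_j$, so that

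$$
P_b:=\langle a_b,u\rangle=\xi+\langle b,\zeta\rangle.
$$

For a purchase $S$, define $b(S)$ by $b_j=+1$ exactly when $(j,+)\in S$. The purchase reveals $\zeta_j$ for each of its $r(S)$ doubled pairs. If $S$ meets every pair, it also reveals $P_{b(S)}$. It reveals nothing else.

With probability $1-\pi$, let $\xi$ be a uniform sign and $\zeta=0$. With probability $\pi$, let $\xi=0$ and let $\zeta$ be uniform on $\{\pm e_1,\dots,\pm e_m\}$. Draw $y\in\{\pm1\}$ with

$$
\mathbb E[y\mid\xi,\zeta]=\xi/2+\delta\langle\theta,\zeta\rangle\in[-\tfrac12,\tfrac12].
$$

Then $P_b\in\{\pm1\}$, the pair $(P_b,y)$ is symmetric, and

$$
\kappa_b:=\mathbb E[yP_b]=\frac{1-\pi}2+\frac{\pi\delta}m\langle b,\theta\rangle\ge0.49.
$$

The comparator is $\kappa_\theta a_\theta$, and it pays $1-\kappa_\theta^2+C/16$.

**The excess.** Let $k(S)$ be the Hamming distance between $b(S)$ and $\theta$. Then $\kappa_\theta^2-\kappa_{b(S)}^2\ge\pi\delta\,k(S)/m$. If $S$ meets every pair, its doubled pairs add $8\pi r(S)/m$ to the price and, by Lemma A.2, gain at most half of that. Apart from the label price,

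$$
\text{excess}\ge\frac{\pi\delta\,k(S)}m+\frac{4\pi\,r(S)}m.\tag{10}
$$

If $S$ misses a pair, the error is at least $1-4\pi$. The excess is then at least $0.24-\frac1{16}-4\pi\ge5\pi$, so (10) still holds. In particular,

$$
\lambda n\le R,\qquad \frac{4\pi}m\,\mathbb E\sum_tr(S_t)\le R.
$$

**The information.** The law of the feature observation $O$ does not depend on $\theta$. Flipping $\theta_j$ changes $\mathbb E[y\mid O]$ by $\pm2\delta\,\mathbb E[\zeta_j\mid O]$. By (5), a purchased label contributes at most $6\delta^2(\mathbb E[\zeta_j\mid O])^2$ to the divergence for coordinate $j$.

- If pair $j$ is doubled, this quantity has mean $6\delta^2\pi/m$. That bounds the round's contribution, whatever rule decides the label purchase.
- If pair $j$ is not doubled and $O$ shows a nonzero coordinate of $\zeta$, then $\zeta_j=0$. Every other possible value of $O$ has probability at least $(1-\pi)/2\ge1/3$. So $|\mathbb E[\zeta_j\mid O]|\le3\pi/m$ for every $O$.

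The chain rule now gives

$$
\bar K\le\frac{54\,\delta^2\pi^2n}{m^2}+\frac{6\delta^2\pi}{m^2}\,\mathbb E\sum_tr(S_t)\le\frac{54}{256}\cdot\frac{\Psi^2n}{m^2T^2}+\frac3{512}\cdot\frac{\Psi^3}{\pi^2mT^2}.
$$

By the definition of $\Psi$, we have $\Psi^3\le\pi^2mT^2$. We also have $\Psi^2n\le m^2T^2$: either $\Psi^2\le m^2T$ and $n\le T$, or $\Psi^3\le\lambda m^2T^2$ and $n\le\Psi/\lambda$. Hence $\bar K<1/2$.

Apply Lemma A.3 to each guess $b(S_t)$. By (10), $R\ge\pi\delta T/4=\Psi/64$. Lemma A.1 completes the proof. ∎

**Conditioning of the norm (for Remark 3.1).** On the $2m$ features used, $V^\perp$ consists of the vectors that are constant on each pair, with the constants summing to zero. In Lemma A.1, we can take $h$ to agree with $u-u'$ on the purchased coordinates and, if some pair is missed, balance the sum on that pair. This gives $\|h\|_\infty\le2m$, so $\Gamma\le\mathrm{poly}(d)$.

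A mask size $M=\mathrm{poly}(d,T)$ therefore loses at most $1$ in regret. The norm (4) and its dual are then within factors $\mathrm{poly}(d,T)$ of the Euclidean norm. Hence $E_{\mathcal G}\le\mathrm{poly}(d,T)$.

### A.4.3 Proof of Theorem 3.3

For the upper bound, take the better of Theorems 2.1 and 2.2 and use $H\lesssim d\ln T$.

For the lower bound, Theorem 3.1 covers the first three terms of (1). With $A=(C^2dT^2)^{1/3}$, the remaining term is at most

$$
\min\{A,\ d^{3/2}\sqrt T\}+\min\{A,\ (\lambda d^2T^2)^{1/3}\}.
$$

If $CT<64d$, then $A\le16d$ and Theorem 3.1 covers both summands. Otherwise, Theorem 3.2 covers the second summand. The first is covered by Theorem 2.3 when $d\ge d_0$. When $d<d_0$ it is covered by Theorem 3.2, since then $d^{3/2}\lesssim d$. ∎
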